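# EXPLICIT SOLUTIONS OR UNIVERSALITY: A DICHOTOMY FOR SEMIDEFINITE PROGRAMS WITH MATRIX VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix linearly independent block diagonal Hermitian matrices $A_1,\dots,A_m$, and consider the family of programs

$$(P_k)\qquad \text{maximize } \sum_l \operatorname{trace} C_lX_l \quad\text{subject to}\quad \sum_l A_l\otimes X_l\preceq B$$

in Hermitian variables of order $k=1,2,\dots$. We assume primal and dual strict feasibility, and prove that exactly one of two things happens. Either every instance splits into a linear least squares problem and problems solved by the formula for interval semidefinite programs, or the family is universal. Universal means that $(P_{15\nu})$ approximates, to any accuracy, the optimal value of every semidefinite program of size $\nu$ that has a complementary optimal pair with a known bound. A universal family cannot be solved for all $k$ by finite formulas in arithmetic operations, square roots and Hermitian eigenvalues. We give the normal form that separates the two cases. The interval program with one additional bound is universal, and so is the discrimination of three quantum states.

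**Key words:** Semidefinite programming, explicit solutions, Löwner order, facial reduction, universality.

**AMS Subject Classification:** Primary 90C22, Secondary 15A39, 68Q17, 47L25.

## 1 INTRODUCTION

We study the family of semidefinite programs

$$\mathbf{(P_k)}\qquad \begin{array}{ll}\text{maximize} & \sum_{l=1}^m \operatorname{trace} C_lX_l\\ \text{subject to} & \sum_{l=1}^m A_l\otimes X_l\preceq B,\end{array}$$

where: the $A_l$ are fixed, linearly independent Hermitian matrices with diagonal blocks of orders $n_1,\dots,n_d$; the $C_l$ and $X_l$ are Hermitian of order $k$; and $B$ is Hermitian with diagonal blocks of orders $kn_1,\dots,kn_d$. Thus $(P_1)$ is an arbitrary semidefinite program, and $(P_k)$ replaces its scalar variables by matrices, as in [9]. The data $B,C_l$ are arbitrary. An instance is *regular* if both it and its dual are strictly feasible.

For $A_1=1\oplus(-1)$ the constraint reads $L\preceq X\preceq U$. Wolkowicz [23] solved this interval program explicitly, extending a formula of Ben-Israel and Charnes [2] for linear programs. Other classes with explicit solutions appear in [8, 14, 20]. At the end of [23] it is suggested that the finite pivot algorithm of [18], which solves general linear programs through interval programs, might extend as well. This raises two questions. Which constraint operators have explicit solutions? How hard are the others?

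We call the family *explicitly solvable* if, for each $k$, a finite decision tree computes the optimal value of every regular instance. The tree may use real constants, arithmetic operations, comparisons, square roots of nonnegative numbers, and the ordered eigenvalues of Hermitian matrices of any order. Eigenvectors can then be found by elimination, so all the formulas just cited are of this kind.

The known negative results, e.g. [1, 11, 13], concern algebraic degrees and solvability by radicals. Radicals do not answer our first question, since the interval program itself requires eigenvalues. On the positive side, Jordan algebras can reduce the size of a given program [16], but this is a sufficient condition only. We are not aware of an earlier classification. Even for the discrimination of three quantum states, which corresponds to $A_1=1\oplus1\oplus1$, the recent account [21] records only that no closed form is known.

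Our main result, Theorem 2.4, answers both questions for every choice of the $A_l$. The family is explicitly solvable exactly when the span of the $A_l$ has the normal form (2.5), and then least squares and the interval formula solve it. In all other cases $(P_{15\nu})$ approximates the value of any semidefinite program of size $\nu$ that has a complementary optimal pair. If $R$ bounds the data and this pair, then accuracy $\varepsilon$ requires numbers of magnitude only $(\nu R/\varepsilon)^{O(1)}$.

The statement is modelled on Schaefer's dichotomy theorem [19]. Its second half is a semidefinite counterpart of the reductions of linear programming to two-commodity flow [7, 10]. The proof asks whether primal and dual facial reduction [5] commute. Small excluded configurations were used for a different classification by Pataki [15], and compressions of operator systems were treated as subgraphs by Weaver [22]. We also use Brenner's idea [6] of encoding linear equations by five subspaces. Section 3 discusses consequences and limitations.

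## 2 THEORETICAL RESULTS

Let $V=V_1\oplus\dots\oplus V_d$, with $V_i=\mathbb C^{n_i}$. Every subspace of $V$ below is a direct sum of subspaces of the blocks $V_i$. For two such subspaces, $UW^*$ denotes the span of the matrices $uw^*$ with $u\in U$ and $w\in W$ *in the same block*. Thus $VV^*$ is the set of block diagonal matrices, and $UW^*=0$ if $U$ and $W$ lie in different blocks. We write $U+y$ for $U+\mathbb Cy$, and $U\ominus W$ for $U\cap W^\perp$. Norms are Frobenius norms.

A *space* is a complex subspace $\mathcal L\subset VV^*$ closed under adjoints. Its complement in $VV^*$, for the trace inner product, is $\mathcal L^\perp$. We put $\mathcal L_k=\mathcal L\otimes\mathbb C^{k\times k}$. A *congruence* is a map $X\mapsto gXg^*$ with $g\in VV^*$ invertible.

For Hermitian $B,C\in VV^*$ let

$$\operatorname{val}(\mathcal L;B,C)=\sup\{\operatorname{trace}C(B-Z): Z\in B+\mathcal L,\ Z\succeq0\}. \tag{2.1}$$

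If $\mathcal L$ is the span of the $A_l$, then $(P_k)$ is this problem for $\mathcal L_k$, with $\operatorname{trace}C(A_l\otimes X)=\operatorname{trace}C_lX$ for all $X$. The dual feasible matrices are the $S\in C+\mathcal L^\perp$ with $S\succeq 0$. Weak duality gives, for any feasible pair,

$$0\le \operatorname{val}(\mathcal L;B,C)-\operatorname{trace}C(B-Z)\le \operatorname{trace}ZS. \tag{2.2}$$

A regular instance has a feasible pair with $ZS=0$. Since $\operatorname{trace}(B-Z)(C-S)=0$, it satisfies

$$\operatorname{val}(\mathcal L;B,C)+\operatorname{val}(\mathcal L^\perp;C,B)=\operatorname{trace}BC. \tag{2.3}$$

Values are unchanged if $\mathcal L,B,Z$ undergo congruence by $g$, and $C,S$ by $g^{-*}=(g^*)^{-1}$.

### 2.1 Elementary spaces

Consider the following spaces:

$$(\mathrm I\pm)\ \ \{Y\oplus\pm Y\},\qquad (\mathrm{II}+)\ \ \left\{\begin{bmatrix}Y&0\\0&Y'\end{bmatrix}\right\},\qquad (\mathrm{II}-)\ \ \left\{\begin{bmatrix}0&Y\\Y'&0\end{bmatrix}\right\}.$$

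Type I occupies two blocks of equal order. Type II occupies one block, partitioned into two parts. A *core* on a subspace $M$ is a direct sum of spaces congruent to these, in which each nonzero block of $M$ is occupied exactly once. Taking complements exchanges $+$ and $-$, so the complement $\mathcal K^\perp$ of a core $\mathcal K$ in $MM^*$ is a core.

We call $\mathcal L$ *elementary* if there are an orthogonal decomposition $V=G\oplus M\oplus N$ and a core $\mathcal K$ on $M$ such that

$$GG^*+GM^*+MG^*+\mathcal K\subset\mathcal L,\qquad NN^*+NM^*+MN^*+\mathcal K^\perp\subset\mathcal L^\perp. \tag{2.4}$$

Any of $G,M,N$ may be zero. Equivalently, the Hermitian elements of $\mathcal L$ are the Hermitian matrices

$$\begin{bmatrix}*&*&W\\ *&K&0\\ W^*&0&0\end{bmatrix},\qquad K\in\mathcal K,\quad W\in\Lambda, \tag{2.5}$$

where the entries $*$ are free and $\Lambda$ is some real subspace of $GN^*$. If $\mathcal L$ is elementary, so are $\mathcal L^\perp$ and every $\mathcal L_k$.

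**Theorem 2.1** *Suppose that the span of the $A_l$ is elementary. Then every regular instance of $(P_k)$ splits into a linear least squares problem and one problem for each summand of the core. The latter are solved by (2.6) and (2.7) below. In particular, the family is explicitly solvable.*

**Proof.** We solve (2.1) for an elementary space. Regularity gives $B_{NN}\succ0$ and $C_{GG}\succ0$. Congruence by $I+\beta$ preserves the space if $\beta\in MN^*$ or $\beta\in GM^*$. One congruence of the first kind makes $B_{MN}=0$. One of the second kind then makes $C_{GM}=0$ and leaves $B_{MN}$ unchanged.

Write $W=Z_{GN}$. Taking the Schur complement of $B_{NN}$, we see that for given $W$ and $Z_{MM}\succeq0$ it is optimal to set
$$Z_{GM}=0,\qquad Z_{GG}=WB_{NN}^{-1}W^*.$$
Two independent problems remain. The first is the least squares problem
$$\text{minimize }\ \operatorname{trace}C_{GG}WB_{NN}^{-1}W^*+2\operatorname{Re}\operatorname{trace}C_{GN}^*W\quad\text{over } W\in B_{GN}+\Lambda .$$
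The second is the regular instance $(\mathcal K;B_{MM},C_{MM})$, which splits over the summands of $\mathcal K$.

A summand of type $\mathrm I-$ is the interval program of [23]. Denote its data by $B'\oplus B''$ and $C'\oplus C''$. After a congruence, $B'+B''=I$. Put $\bar C=C'-C''$ and $\Sigma=\operatorname{sign}\bar C$, with $\operatorname{sign}0=0$. Then

$$Z=\tfrac12(I-\Sigma)\oplus\tfrac12(I+\Sigma),\qquad S=\tfrac12(|\bar C|+\bar C)\oplus\tfrac12(|\bar C|-\bar C) \tag{2.6}$$

are feasible and $ZS=0$.

For type $\mathrm{II}-$, a congruence makes the two diagonal parts of $B$ identity matrices. Let $\bar C$ be the off-diagonal part of $C$. Then $\operatorname{sign}\bar C$ is an odd polynomial in $\bar C$, and so is off-diagonal. Similarly $|\bar C|$ is block diagonal. Hence

$$Z=I-\operatorname{sign}\bar C,\qquad S=|\bar C|+\bar C \tag{2.7}$$

are feasible and $ZS=0$; compare [14]. The types $\mathrm I+$ and $\mathrm{II}+$ follow by exchanging primal and dual. □

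### 2.2 Minors

A *weighting* consists of an orthonormal basis $(e_a)$ of $V$, each vector lying in a block, and real weights $w_a$. The matrix entry $e_ae_b^*\in VV^*$ has weight $w_a+w_b$. We require that this vanish only if $w_a=w_b=0$. Let $U$ and $M$ be spanned by the vectors of positive and of zero weight. Let $\mathcal P_w$ be spanned by the entries of positive weight. The corresponding *minor* of $\mathcal L$ is the space on $M$ given by
$$\mathcal L[w]=MM^*\cap(\mathcal L+\mathcal P_w).$$
It consists of the $M$-parts of those $X\in\mathcal L$ that have no entries of negative weight. We call such an $X$ a *lift* of its $M$-part.

The orthogonal decomposition $VV^*=\mathcal P_w\oplus MM^*\oplus\mathcal P_{-w}$ gives

$$\mathcal L[w]^\perp=\mathcal L^\perp[-w]. \tag{2.8}$$

Also $(\mathcal L[w])_k$ is a minor of $\mathcal L_k$. A minor $\mathcal L[w][w']$ of a minor is the minor $\mathcal L[\Omega w+w']$, for large $\Omega$.

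For given $U$ and $M$, every minor lies between

$$MM^*\cap\big(\mathcal L+U(U+M)^*+(U+M)U^*\big)\quad\text{and}\quad MM^*\cap(\mathcal L+UV^*+VU^*). \tag{2.9}$$

These are themselves minors, with weights $(1,0,-2)$ and $(2,0,-1)$. The first restricts to matrices with range in $U+M$ and then compresses to $U^\perp$. The second performs these two facial reductions in the opposite order.

We say that $\mathcal L$ has the *lifting property* if the two spaces (2.9) agree whenever $\dim M=1$. Equivalently, every minor with $\dim M=1$ depends only on $U$ and $M$. This property therefore passes to minors, and by (2.8) to complements.

We call $\mathcal L$ *tame* if $\mathcal L_3$ has the lifting property. Minors and complements of tame spaces are tame. If $\mathcal L$ is tame, then $\mathcal L$ and $\mathcal L_2$ have the lifting property, being minors of $\mathcal L_3$.

**Remark 2.1** *Let $E_{ij}$ denote the matrix units. The span of $E_{11}$ and $E_{13}+E_{31}+E_{22}$ fails the lifting property at $U=\mathbb Ce_1$, $M=\mathbb Ce_2$. This is the constraint space of the standard example of a positive duality gap [17].*

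A *point* in block $i$ is a pair $p=(U,y)$, where $U\subset V$ is a subspace and $y\in V_i\setminus U$. For points $p=(U,y)$ and $q=(W,z)$ in the same block we define two symmetric relations of *adjacency*:

$$\begin{aligned} p\sim_-q&\iff yz^*\in\mathcal L+U(W+z)^*+(U+y)W^*,\\ p\sim_+q&\iff yz^*\in\mathcal L+UV^*+VW^*.\end{aligned}$$

Only the line of $y$ modulo $U$ matters, so we may take $y$ to be a unit vector orthogonal to $U$.

Given points $p_s=(U_s,y_s)$, $s=1,\dots,k$, in one block, apply (2.9) to $\mathcal L_k$ with $U=\bigoplus_s U_s\otimes e_s$ and $M=\operatorname{span}\{y_s\otimes e_s\}$. The two minors are

$$\operatorname{span}\{E_{su}:p_s\sim_-p_u\}\quad\text{and}\quad\operatorname{span}\{E_{su}:p_s\sim_+p_u\}. \tag{2.10}$$

By (2.8), replacing $\mathcal L$ by $\mathcal L^\perp$ and each $(U,y)$ by $((U+y)^\perp,y)$ turns $\sim_\pm$ into the negation of $\sim_\mp$. We refer to this as *duality*.

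For a tame space, $p\sim_-p$ and $p\sim_+p$ are equivalent. We call $p$ *looped* if they hold, and *unlooped* otherwise.

**Lemma 2.1** *Let $\mathcal L$ be tame, and let $p,q,r$ be points in one block.*

*(i) If $p,q$ are both looped or both unlooped, then $p\sim_-q$ if and only if $p\sim_+q$.*

*(ii) Fix either relation. If $p,q$ are looped and nonadjacent, then $r$ is looped if and only if it is adjacent to at least one of them. If $p,q$ are unlooped and adjacent, then $r$ is looped if and only if it is adjacent to both.*

*(iii) If there is only one block and $\mathcal L=\mathbb CQ$ with $Q$ Hermitian, then $\operatorname{rank}Q\le1$.*

**Proof.** (i) The two spaces (2.10) for $p,q$ are minors of $\mathcal L_2$ with the same $U$ and $M$. By the lifting property of $\mathcal L_2$, they have the same looped points. If $p,q$ are looped, each of these spaces contains $E_{12}$ exactly when its point $(0,e_1+e_2)$ is looped. If $p,q$ are unlooped, the same holds with the point $(\mathbb C(e_1-e_2),e_1)$.

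(ii) By duality it is enough to prove the first assertion. If it fails then, up to exchanging $p$ and $q$, the space (2.10) for $p,q,r$ or its complement appears in the following table.

| Space | Element $X$ |
|---|---|
| $\operatorname{span}\{E_{11},E_{22},E_{33}\}$ | $2E_{11}+2E_{22}-E_{33}$ |
| $\operatorname{span}\{E_{11},E_{22},E_{13},E_{31}\}$ | $3E_{11}+E_{22}-E_{13}-E_{31}$ |
| $\operatorname{span}\{E_{33},E_{12},E_{21}\}$ | $E_{33}-2E_{12}-2E_{21}$ |

Let
$$\Pi=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad U=\ker\Pi,\qquad y=e_1-e_2.$$
In each case $Y\mapsto\Pi Y\Pi^*$ is injective on the space, $X$ has rank three, and $\Pi X\Pi^*=\Pi yy^*\Pi^*$. Thus $yy^*-X\in UV^*+VU^*$. The lifting property would give an element with range in $U+y$ and the same image as $X$. By injectivity it would equal $X$, which is impossible since $\dim(U+y)=2$.

(iii) Otherwise compress to the span of two orthonormal eigenvectors $a,b$ with nonzero eigenvalues. In this minor, $(\mathbb Cb,a)$ and $(\mathbb Ca,b)$ are looped and nonadjacent. The point $(0,a)$ is unlooped, and $(0,a)\sim_+(\mathbb Cb,a)$. This contradicts (ii). □

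We call two points a *special pair* if they are looped and nonadjacent, or unlooped and adjacent.

### 2.3 Tame spaces are elementary

**Lemma 2.2** *A tame space with one block is elementary. The data $G,M,N,\mathcal K$ can be chosen to depend only on the set of looped points. If there is no special pair, then $M=0$ and $G=\{y:yy^*\in\mathcal L\}$.*

**Proof.** *Step 1: semidefinite elements.* Let $Q$ span an extreme ray of the cone of positive semidefinite elements of $\mathcal L$, and let $U$ be its range. Extremality gives $\mathcal L\cap UU^*=\mathbb CQ$. This is a minor, so $Q$ has rank one by Lemma 2.1(iii).

Let $H=H(\mathcal L)$ be the largest range of a positive semidefinite element. Then $\mathcal L\cap HH^*$ is spanned by its positive semidefinite elements, and hence by the matrices $yy^*\in\mathcal L$. Let $\mathcal T=\mathcal T(\mathcal L)$ be the compression of $\mathcal L$ to $H^\perp$. It is a minor, and so is tame.

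The space $\mathcal T$ has no nonzero positive semidefinite element. Otherwise it contains some $yy^*\ne0$, which has a Hermitian lift in $\mathcal L$ with range in $H+y$. Adding a large positive semidefinite element with range $H$ contradicts the maximality of $H$.

By separation, $\mathcal T^\perp\subset\mathcal L^\perp$ contains a matrix that is positive definite on $H^\perp$. Positive semidefinite elements of $\mathcal L$ and $\mathcal L^\perp$ have orthogonal ranges, so $H(\mathcal L^\perp)=H^\perp$. Let
$$\Phi=\{\phi\neq0:\phi\phi^*\in\mathcal L^\perp\}.$$
Then $\Phi$ spans $H^\perp$, and the matrices $\phi\phi^*$ span $\mathcal T^\perp$. Now $yy^*\in\mathcal L$ means that $(0,y)$ is looped, and $\phi\in\Phi$ means that $(\phi^\perp,\phi)$ is unlooped. Thus the looped points determine $H$, $\mathcal T(\mathcal L)$ and $\mathcal T(\mathcal L^\perp)$.

*Step 2: if $\mathcal T\ne0$, then $\mathcal T=EF^*+FE^*$ for nonzero subspaces with $E\cap F=0$.* In this step we use points of $\mathcal T$, in the ambient space $H^\perp$. Every point $(0,y)$ is unlooped. Call nonzero vectors $y,z$ *partners* if $yz^*\in\mathcal T$. Partners are linearly independent.

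Let $\phi\in\Phi$, $Q\in\mathcal T$ and $y=Q\phi\ne0$. The matrices $yφ^*$ and $\|\phi\|^2Q$ agree on $\phi$, so $(0,y)\sim_+(\phi^\perp,\phi)$. Both points are unlooped, so they are also adjacent for $\sim_-$. This says that $y$ has a partner. In particular, partners exist.

We claim that if $y,z$ are partners and $y',z'$ are partners, then $y$ is a partner of exactly one of $y',z'$. By Lemma 2.1(ii) it is not a partner of both. For each $\lambda\ne0$ the point $(\mathbb C(y'-\lambda z'),y')$ is looped, and so is adjacent to $(0,y)$ for $\sim_-$. Hence the subspace
$$\{x\in\operatorname{span}(y',z'):yx^*\in\mathcal T\}$$
is contained in none of the lines $\mathbb C(y'-\lambda z')$, $\lambda\ne0$. It therefore contains $y'$ or $z'$, as claimed.

Fix partners $u,v$, and put $E=\{y:yv^*\in\mathcal T\}$ and $F=\{z:uz^*\in\mathcal T\}$. By the claim, every vector with a partner lies in exactly one of $E,F$. In particular $E\cap F=0$. For nonzero $y\in E$ and $z\in F$, the claim applied to the partners $u,z$ gives $yz^*\in\mathcal T$. So $EF^*+FE^*\subset\mathcal T$.

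For $\phi\in\Phi$, the subspace $\mathcal T\phi$ lies in $E\cup F$, and hence in $E$ or in $F$. Since $\Phi$ spans, $\mathcal T\subset(E+F)(E+F)^*$. It remains to show that any $Q\in\mathcal T\cap(EE^*+FF^*)$ is zero.

Each $\phi\in\Phi$ is orthogonal to $E$ or to $F$, because $\phi\phi^*\perp EF^*$. Say $\phi\perp E$, so that $Q\phi\in F$. If also $\phi\perp F$, then $Q\phi=0$. If not, then $\mathcal T\phi$ contains $E$ and so equals $E$; again $Q\phi=0$. Thus $Q=0$.

*Step 3: the decomposition.* Suppose that $\mathcal T(\mathcal L)\ne0$. For nonzero $y\in E$ and $z\in F$, the points $(H,y)$ and $(H,z)$ of $\mathcal L$ are unlooped and adjacent.

If also $\mathcal T(\mathcal L^\perp)\ne0$, duality gives looped nonadjacent points $p,q$ of $\mathcal L$. The two assertions of Lemma 2.1(ii) then disagree about whether $p$ is adjacent to $(H,y)$. Hence $\mathcal T(\mathcal L^\perp)=0$, which means $HH^*\subset\mathcal L$.

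For nonzero $h\in H$, the looped point $(0,h)$ is adjacent to $(H,y)$ and $(H,z)$ for $\sim_-$. Hence $hy^*,hz^*\in\mathcal L$. Now $(H,y)\sim_-(H,z)$ gives $yz^*\in\mathcal L$. So (2.4) holds with $G=H$, $M=E+F$ and $\mathcal K=\mathcal T$, a core of type $\mathrm{II}-$.

The case $\mathcal T(\mathcal L^\perp)\ne0$ is dual. In both cases there is a special pair. If both compressions vanish, then (2.4) holds with $G=H$, $M=0$, $N=H^\perp$. □

**Theorem 2.2** *Every tame space is elementary.*

**Proof.** Let $\mathcal L^-_{(i)}=\mathcal L\cap V_iV_i^*$, and let $\mathcal L^+_{(i)}$ be the compression of $\mathcal L$ to $V_i$. These are tame spaces with one block. Their points $(U,y)$ correspond, with the same adjacencies, to the points $(U,y)$ and $(U+V_i^\perp,y)$ of $\mathcal L$, respectively. Call block $i$ *linked* if the two spaces have different looped points.

*Step 1: blocks that are not linked.* Lemma 2.2 gives the same data $G_i,M_i,N_i,\mathcal K_i$ for both spaces. Since $\mathcal L^-_{(i)}\subset\mathcal L$ and $(\mathcal L^+_{(i)})^\perp\subset\mathcal L^\perp$, the inclusions (2.4) hold in this block.

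*Step 2: a linked block has no special pair.* There is an unlooped point $r'=(U,y)$, with $U\subset V_i$, such that $r=(U+V_i^\perp,y)$ is looped. For any point $p=(W,z)$ in block $i$ we have $V_i^\perp(W+z)^*\subset VW^*$. Therefore $r\sim_-p$ implies $r'\sim_+p$. Given a special pair, apply Lemma 2.1(ii) first to $r$ with $\sim_-$ and then to $r'$ with $\sim_+$. It shows that $r'$ is looped, a contradiction.

*Step 3: the free entries of a linked block.* By Lemma 2.2, the sets
$$G_i=\{y:yy^*\in\mathcal L^-_{(i)}\}\ \subset\ G_i'=\{y:yy^*\in\mathcal L^+_{(i)}\}$$
are subspaces. Put $M_i=G_i'\ominus G_i$ and $N_i=V_i\ominus G_i'$. The same lemma gives

$$\mathcal L\cap M_iM_i^*=0. \tag{2.11}$$

For nonzero $h\in G_i$ and $y\in G_i'$, the points $(0,h)$ and $(V_i^\perp,y)$ are looped, and hence adjacent. Thus $hy^*\in\mathcal L$.

Passing to $\mathcal L^\perp$ preserves the linked blocks and exchanges $G_i$ and $N_i$. Let $G,M,N$ be the sums over all blocks. We have now proved all of (2.4) except the existence of a core on $M'$, the sum of the $M_i$ over the linked blocks.

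*Step 4: links.* Let block $i$ be linked and $0\ne y\in M_i$. Some element of $\mathcal L$ has $i$th block $yy^*$. By the inclusions already proved, it lies in $GV^*+VG^*+MM^*$. So the point $(G+(M\ominus M_i),y)$ is looped.

Using $\sim_-$ and subtracting the free entries, we obtain an element of $\mathcal L\cap MM^*$ with $i$th block $yy^*$. If block $j$ is not linked, the $j$th block of this element lies in $\mathcal K_j\subset\mathcal L$ and can be subtracted too. Hence $(M'\ominus M_i,y)$ is looped.

Let $U$ be a minimal sum of blocks of $M'\ominus M_i$ for which $(U,y)$ is looped. By (2.11), $U\ne0$. Suppose that $U=U_1+U_2$ with $U_1,U_2$ nonzero and in disjoint sets of blocks. Then $(U_1,y)$ and $(U_2,y)$ are unlooped. They are adjacent, since $yy^*\in\mathcal L+U_1U_1^*+U_2U_2^*$. This contradicts Step 2.

So $U=M_j$ for a single $j$, and $yy^*+Q\in\mathcal L$ for some $Q\in M_jM_j^*$. By (2.11), $Q$ is unique, Hermitian and nonzero. Restricting to $M_j+y$ and compressing to $M_j$ gives the minor $\mathbb CQ$. By Lemma 2.1(iii), $Q=\pm zz^*$. We call such a pair $(y,z)$ a *link*.

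*Step 5: the core.* Let $(y,z)$ and $(y',z')$ be links with $y,y'\in M_i$. The points $(\mathbb Cz,y)$ and $(\mathbb Cz',y')$ are looped, and hence adjacent. Therefore

$$yy'^*\in\mathcal L+(\mathbb Cz)(\mathbb Cz')^*. \tag{2.12}$$

By (2.11), $z$ and $z'$ lie in the same block. Since the notion of a link is symmetric, the nonzero blocks of $M'$ are matched in pairs $\{i,j\}$.

For such a pair, $\mathcal L\cap(M_iM_i^*+M_jM_j^*)$ projects onto each summand and meets each only in zero. It is thus the graph of a linear bijection $\Psi:M_iM_i^*\to M_jM_j^*$. Take a basis $(y_s)$ of $M_i$ and links $(y_s,z_s)$. By (2.12),
$$\Psi(y_sy_u^*)=c_{su}z_sz_u^*$$
for some scalars $c_{su}$. Since $\Psi$ is bijective, the $z_s$ form a basis of $M_j$. For $y=\sum_s y_s$, the matrix $\Psi(yy^*)$ is Hermitian of rank one by Step 4. Hence $c_{su}=\pm\gamma_s\bar\gamma_u$, with one common sign. So $\Psi(Y)=\pm gYg^*$, where $gy_s=\gamma_sz_s$, and the graph has type $\mathrm I\pm$.

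The sum $\mathcal K'$ of these graphs is a core on $M'$. It lies in $\mathcal L$ and has half the dimension of $M'M'^*$. The same argument gives a subspace of $\mathcal L^\perp\cap M'M'^*$ of half the dimension. It is orthogonal to $\mathcal K'$, and so equals $\mathcal K'^\perp$. This completes (2.4). □

### 2.4 All other spaces are universal

Let $\mathcal H$ be the space of $5\times5$ matrices with zero diagonal.

**Lemma 2.3** *If $\mathcal L$ is not tame, then $\mathcal H$ is a minor, with integer weights, of $\mathcal L_{15}$ or of $\mathcal L_{15}^\perp$.*

**Proof.** Let the lifting property of $\mathcal L_3$ fail at $U$ and $M=\mathbb Cy$. Fix an orthonormal basis adapted to $U$, $y$ and $(U+y)^\perp$. Consider the convex cone of weights that are positive, zero and negative on these three parts.

The hyperplanes $w_a+w_b=0$, with $e_a\in U$ and $e_b\in(U+y)^\perp$ in the same block, are distinct and cut this cone into chambers. The minor is constant on each chamber. It is zero on some chamber and nonzero on another, so it changes across some wall.

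Choose an integer point $w$ on this wall, say $w_a+w_b=0$, lying on no other hyperplane. Let $\mathcal P$ be spanned by the entries of positive weight at $w$. Then
$$yy^*\notin\mathcal L_3+\mathcal P,\qquad yy^*\in\mathcal L_3+\mathcal P+\mathbb Ce_ae_b^*+\mathbb Ce_be_a^*.$$
The space $\mathcal L_3+\mathcal P$ is closed under adjoints. So either each of the last two terms suffices alone, or both are needed. Put $\delta=-1$ in the first case and $\delta=1$ in the second.

Regard $\mathcal L_{15}$ as $(\mathcal L_3)_5$. Give the $s$th copy of the basis, $s=1,\dots,5$, the weights $30w$. Then add $2s+\delta$ to the weight of its vector $e_a$, and $-2s$ to that of its vector $e_b$. This changes the weight of any entry by at most 22, so nonzero weights keep their signs.

In position $(s,u)$, the entries $e_ae_b^*$ and $e_be_a^*$ now have the odd weights $2(s-u)+\delta$ and $2(u-s)+\delta$. For $s\ne u$ exactly one is positive. For $s=u$ both have the sign of $\delta$. The minor is therefore $\mathcal H$ in the first case and $\mathcal H^\perp$ in the second. Now use (2.8). □

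Consider an arbitrary semidefinite program

$$\mathbf{(SDP)}\qquad \mu=\min\Big\{c^tx: F(x)=F_0+\sum_{l=1}^h x_lF_l\succeq0\Big\},$$

with Hermitian matrices of order $n$. Its *size* $\nu$ is $n+1$ plus the number of nonzero entries of $c,F_1,\dots,F_h$. We call it *$R$-bounded*, for $R\ge1$, if there are a feasible $\hat x$ and a matrix $\hat S\succeq0$ with
$$\operatorname{trace}\hat SF_l=c_l\quad(l\ge1),\qquad \operatorname{trace}\hat SF(\hat x)=0,$$
such that all entries of the data, $\hat x$ and $\hat S$ have modulus at most $R$. Strict feasibility is not assumed.

**Theorem 2.3** *Suppose that the span $\mathcal L$ of the $A_l$ is not tame. There are a constant $\kappa$ and a sign $\sigma$, depending only on the $A_l$, with the following property. Given an $R$-bounded (SDP), $0<\varepsilon<1$ and $t\ge(\nu R/\varepsilon)^\kappa$, one can construct a number $\alpha$ and a regular instance of $(P_{15\nu})$ whose value $v$ satisfies*
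$$|\alpha+\sigma v-\mu|\le\varepsilon .$$
*The construction takes a bounded number of sums and products of matrices of order $O(\nu)$. For a fixed sparsity pattern, its output is polynomial in $t$, $1/t$, $R$ and the real and imaginary parts of the data. All output entries have modulus at most $t^\kappa$, and the instance has a feasible pair $Z,S$ with eigenvalues in $[t^{-\kappa},t^\kappa]$.*

**Proof.** *Step 1: subspace form.* In one block of order $n+1$, put
$$\tilde F_l=F_l\oplus c_l\ \ (l\ge1),\qquad B=F_0\oplus\nu R^2,\qquad C=0\oplus1,$$
$$Z^\circ=B+\sum_l\hat x_l\tilde F_l,\qquad S^\circ=\hat S\oplus0.$$
Then $Z^\circ,S^\circ\succeq0$, the matrix $S^\circ-C$ is orthogonal to every $\tilde F_l$, and

$$\operatorname{trace}Z^\circ S^\circ=0,\qquad\operatorname{trace}C(B-Z^\circ)=-\mu. \tag{2.13}$$

*Step 2: encoding in $\mathcal H_\nu$.* List the nonzero entries of the $\tilde F_l$ on or above the diagonal, halving the diagonal ones. In front of the list put $n+1$ items of value zero, in the positions $(1,1),\dots,(n+1,n+1)$. Pad the list to length $\nu$ with further zero items, and assign all zero items to $\tilde F_1$. Item $a$ has a label $l(a)$, a position $(i(a),j(a))$ and a value $f_a$.

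Let $P,Q$ be the $\nu\times(n+1)$ matrices with rows $e_{i(a)}^t$ and $f_ae_{j(a)}^t$. For $\Delta(x)=\operatorname{diag}(x_{l(a)})$ we have
$$\sum_l x_l\tilde F_l=P^*\Delta(x)Q+Q^*\Delta(x)P.$$
Let $D=\operatorname{diag}(1,\dots,\nu)$. Let $\Gamma_{ab}$ be 1 if $l(a)=l(b)$, and 0 otherwise. With $\mathrm i=\sqrt{-1}$, set
$$J_0=\begin{bmatrix}P\\Q\end{bmatrix},\ J_1=\begin{bmatrix}I\\0\end{bmatrix},\ J_2=\begin{bmatrix}0\\I\end{bmatrix},\ J_3=\begin{bmatrix}I\\ \mathrm iI\end{bmatrix},\ J_4=\begin{bmatrix}I\\ \mathrm iD\end{bmatrix},\ J_5=\begin{bmatrix}I\\ \mathrm i\Gamma\end{bmatrix}.$$

For Hermitian $X$ of order $2\nu$ let $\Theta(X)=(J_s^*XJ_s)_{s=1}^5$. The equation $\Theta(X)=0$ says that the two diagonal parts of $X$ vanish, and that its off-diagonal part $\Delta$ is Hermitian and commutes with $D$ and $\Gamma$. Hence $\ker\Theta$ consists of the matrices
$$X(x)=\begin{bmatrix}0&\Delta(x)\\ \Delta(x)&0\end{bmatrix},\quad x\in\mathbb R^h,\qquad\text{and}\qquad J_0^*X(x)J_0=\sum_l x_l\tilde F_l .$$

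Moreover, the distance from any $X$ to $\ker\Theta$ is at most $\nu^{O(1)}\|\Theta(X)\|$. Indeed, the first three components bound the diagonal parts of $X$ and the skew part of $\Delta$. The fourth then bounds the off-diagonal entries of $\Delta$, because the diagonal entries of $D$ differ by at least one. The fifth then bounds the differences between diagonal entries with equal labels. So the pseudoinverse of $\Theta$ has norm $\nu^{O(1)}$.

Put $J=[J_1\ \cdots\ J_5]$. Then $\hat X=J^*X(\hat x)J$ lies in $\mathcal H_\nu$. The matrix $J_0(S^\circ-C)J_0^*$ is orthogonal to $\ker\Theta$. It therefore equals $J\hat YJ^*$ for a Hermitian $\hat Y=Y_1\oplus\dots\oplus Y_5\in\mathcal H_\nu^\perp$. Both $\hat X$ and $\hat Y$ have norm $(\nu R)^{O(1)}$.

Write $J=[I_{2\nu}\ \ J']$ and $J_0^*=[I_{n+1}\ \ J'']$, and define
$$g_0=\begin{bmatrix}I&J''\\0&I\end{bmatrix},\qquad g=\begin{bmatrix}g_0&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-J'^*&I\end{bmatrix}.$$
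Then $g\hat Xg^*=g_0X(\hat x)g_0^*\oplus0$, whose leading part of order $n+1$ is $Z^\circ-B$. The leading part of order $2\nu$ of $g^{-*}\hat Yg^{-1}$ is
$$g_0^{-*}J\hat YJ^*g_0^{-1}=(S^\circ-C)\oplus0.$$
Let $w'$ be 0 on the first $n+1$ coordinates, 1 on the rest of the first $2\nu$, and $-2$ on the last $3\nu$. Then $g\hat Xg^*$ has no entries of negative weight, and $g^{-*}\hat Yg^{-1}$ has none of positive weight.

*Step 3: lifting.* By Lemma 2.3, $\mathcal H=\mathcal L'_{15}[w]$, where $\mathcal L'$ is $\mathcal L$ or $\mathcal L^\perp$. We use the basis of this weighting. Fix linear, adjoint preserving maps that lift $\mathcal H$ to $\mathcal L'_{15}$ for $w$, and $\mathcal H^\perp$ to $(\mathcal L'_{15})^\perp$ for $-w$. Tensoring them with the identity does not change their operator norms. Use them to lift $\hat X$ and $\hat Y$.

Extend $g$ by the identity, and $w',B,C,Z^\circ,S^\circ$ by zero, to the coordinates of nonzero weight. Apply the congruences by $g$ and $g^{-*}$ to the two lifts, and add $B$ and $C$ respectively. With $\mathcal L''=g\mathcal L'_{15\nu}g^*$, this gives Hermitian matrices
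$$Z\in B+\mathcal L'',\qquad S\in C+\mathcal L''^\perp.$$
For the bounded integer weights $\bar w=5w+w'$, the matrix $Z$ has no entries of negative weight and $S$ has none of positive weight. Their parts of weight zero are $Z^\circ$ and $S^\circ$. The norms of $B,Z,S,g,g^{-1}$ are at most some $\rho=(\nu R)^{O(1)}$.

*Step 4: scaling.* Let $T=\operatorname{diag}(t^{2\bar w_a})$, and put
$$B_t=B+t^{-1}T^2,\quad Z_t=Z+t^{-1}T^2,\quad C_t=C+t^{-1}T^{-2},\quad S_t=S+t^{-1}T^{-2}.$$
By Step 3,
$$T^{-1}Z_tT^{-1}=Z^\circ+t^{-1}I+E_1,\qquad TS_tT=S^\circ+t^{-1}I+E_2,\qquad \|E_j\|\le\rho t^{-2}.$$
For $t\ge2\rho$ the eigenvalues of $t^{-1}I+E_j$ lie between $1/(2t)$ and $2/t$. So $Z_t,S_t$ is a strictly feasible pair for $(\mathcal L'';B_t,C_t)$. By (2.13),
$$\operatorname{trace}Z_tS_t\le(\nu R)^{O(1)}/t,\qquad \operatorname{trace}C_t(B_t-Z_t)=-\mu+t^{-1}\operatorname{trace}T^{-2}(B-Z).$$
The diagonal of $B-Z$ vanishes where $\bar w_a<0$, so the last term also has modulus at most $(\nu R)^{O(1)}/t$. For $\kappa$ large enough, (2.2) gives
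$$|\operatorname{val}(\mathcal L'';B_t,C_t)+\mu|\le\varepsilon.$$

Undo the congruence, obtaining the data $g^{-1}B_tg^{-*}$ and $g^*C_tg$ for $\mathcal L'_{15\nu}$. If $\mathcal L'=\mathcal L$, take $\sigma=-1$ and $\alpha=0$. Otherwise exchange the two data matrices and use (2.3), with $\sigma=1$ and $\alpha=-\operatorname{trace}B_tC_t$. The data do not involve $\hat x$ or $\hat S$. The remaining assertions follow from the displayed formulas, since the weights are bounded and both $g$ and $g^{-1}$ are polynomial in the data. □

### 2.5 The dichotomy

**Theorem 2.4** *Let $\mathcal L$ be the span of $A_1,\dots,A_m$. The following are equivalent.*

*(a) The family $(P_k)$, $k=1,2,\dots$, is explicitly solvable.*

*(b) $\mathcal L$ is elementary.*

*(c) $\mathcal L$ is tame.*

*If these conditions fail, then the family is universal in the sense of Theorem 2.3. Moreover, for each odd prime $p$ there is then a $k=O(\log p)$ for which no finite decision tree computes the value of all regular instances of $(P_k)$, even if it may also compute the roots of arbitrary polynomials of degree less than $p$.*

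**Proof.** Theorems 2.2 and 2.1 give (c) $\Rightarrow$ (b) $\Rightarrow$ (a). Suppose that (c) fails. We prove the last assertion, which also shows that (a) fails.

Choose $h$ with $2^{h-1}<p<2^h$, and write $2^h-p=\sum_{l<h}b_l2^l$ with $b_l\in\{0,1\}$. We use the usual representation of rational powers [3]. For a parameter $\tau>0$, set $x_0=\tau$ and minimize $-x_h$ subject to
$$\begin{bmatrix}x_l&x_{l+1}\\x_{l+1}&b_lx_h+1-b_l\end{bmatrix}\succeq0,\qquad l=0,\dots,h-1.$$
This program has size $O(\log p)$. Since $b_0=1$, the constraints imply $x_h\ge0$. They also imply $x_h^{2^h}\le\tau x_h^{2^h-p}$, and so $x_h\le\tau^{1/p}$.

Conversely, let $0<\xi\le\tau^{1/p}$. The recursion $x_{l+1}=\theta(x_l\xi^{b_l})^{1/2}$ ends at $x_h=\xi$ for some $\theta\in(0,1]$, with $\theta<1$ if $\xi<\tau^{1/p}$. Thus $\mu=-\tau^{1/p}$, the program is strictly feasible, and a complementary dual solution exists. The least norm of such a solution is a semialgebraic function of $\tau$. It is therefore bounded by a power of $1/\tau$ as $\tau\to0$; see [4, §2.6].

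Apply Theorem 2.3 with $\varepsilon=\tau$, and with $R$ and $t$ suitable integer powers of $1/\tau$. For small $\tau$ we obtain regular instances of one fixed $(P_k)$. Their data and $\alpha$ are Laurent polynomials in $\tau$, and

$$\alpha(\tau)+\sigma v(\tau)=-\tau^{1/p}+O(\tau). \tag{2.14}$$

Run a finite decision tree on these instances. We claim that each number computed is, for all small $\tau>0$, a convergent Laurent series in $\tau^{1/q}$ for some $q$ not divisible by $p$. This follows by induction along the tree.

- Arithmetic preserves such series, and a comparison has a constant outcome for small $\tau$. In particular, sorting finitely many series causes no difficulty.
- A square root at most doubles $q$.
- By the Newton–Puiseux theorem, the roots of a polynomial of degree less than $p$ are series in $\tau^{1/(q(p-1)!)}$.
- Hermitian eigenvalues leave $q$ unchanged. After multiplication by a power of $\tau$, the matrix is Hermitian and analytic in the real parameter $\tau^{1/q}$ near zero. By Rellich's theorem [12, Ch. II, §6], the eigenvalues of such a matrix can be listed as analytic functions of the parameter.

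The exponent $1/p$ cannot occur in such a series. By (2.14), the output is not $v(\tau)$. □

**Corollary 2.1** *(i) Let $(a_{il})$ be a real matrix of full column rank. The family with constraints $\sum_la_{il}X_l\preceq B_i$, $i=1,\dots,d$, is explicitly solvable if and only if the range of $(a_{il})$ is spanned by vectors with disjoint supports of size at most two.*

*(ii) For $m=1$, the family is explicitly solvable if and only if $A_1$ has at most two nonzero blocks, each of rank one.*

*In all remaining cases of (i) and (ii) the family is universal.*

**Proof.** In (i) all blocks have order one, so $GN^*=0$ and only cores of type I occur. In (ii), a one-dimensional space of the form (2.5) is either $GG^*$ with $\dim G=1$, or a core of type I on two lines. □

**Remark 2.2** *If the $A_l$ are real, the dichotomy also holds for real symmetric data and variables, with $30\nu$ in place of $15\nu$. For real data, the real part of an optimal Hermitian solution is optimal. Conversely, replace each complex entry $a+\mathrm ib$ of the data and variables by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. The resulting real instance is invariant under conjugation by the matrix that represents $\mathrm i$. Averaging shows that its value is twice the original one. Regularity is preserved.*

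## 3 CONCLUSION

We have shown that least squares and the interval formula account for every explicitly solvable family $(P_k)$, and that every other family is universal. By Corollary 2.1(i), a linear program remains explicitly solvable under the Löwner order only if it decouples into single variables with at most two bounds each. Up to the direction of the bounds, this is the class of Ben-Israel and Charnes.

A first example beyond this class is
$$\text{maximize }\operatorname{trace}CX\quad\text{subject to}\quad L\preceq X\preceq U,\quad X\preceq U'.$$
It is universal, and it cannot be solved in all dimensions by a number of interval solutions and arithmetic steps bounded in terms of the dimension. Thus the finite pivot algorithm suggested in [23] does not exist, if finite is understood in this sense.

A second example has the constraints $X\preceq B_i$, $i=1,2,3$. For a regular instance, a congruence makes $C=I$. The dual then minimizes $\sum_i\operatorname{trace}B_iS_i$ over $S_i\succeq0$ with $\sum_iS_i=I$. After a common shift and scaling, the $-B_i$ are density matrices weighted by prior probabilities. This is minimum error discrimination of three quantum states. Hence Helstrom's formula for two states [8] has no explicit extension to three states in all dimensions.

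Theorem 2.3 also transfers running times. Suppose that, for one nonelementary family, the values of the instances constructed there can be found to accuracy $1/t$ in $f(k)(\log t)^{O(1)}$ arithmetic operations. Then the value of every $R$-bounded (SDP) can be found to accuracy $\varepsilon$ in
$$\big(f(15\nu)+\nu^\omega\big)\big(\log(\nu R/\varepsilon)\big)^{O(1)}$$
operations, where $O(\nu^\omega)$ is the cost of matrix multiplication.

The classification concerns all orders $k$ and all regular data at once. A universal family can still have explicit solutions for special data or for small $k$. For instance, $m=k=1$ gives a generalized eigenvalue problem. We have not classified these cases. Also, our reduction approximates optimal values, and we do not claim a polynomial reduction of exact semidefinite feasibility in the Turing model.
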